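# Which Networks Do Reinforcement Learners Build?

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine the possible limits of reinforcement learning in the three-agent Bala-Goyal game. Erev-Roth learners converge almost surely, either to a ring or to an inefficient "mixed star". Both outcomes have positive probability, while the pure star has probability zero. For any number of agents, the payoffs of every Nash network are the long-run payoffs with positive probability. For three Arthur learners we find the exact condition under which the pure star can be a limit.

## 1 Introduction

Agents who repeat whatever has paid in the past will learn to act well in a fixed environment [4]. It is much less clear what they achieve together. The information transfer game of Bala and Goyal [2] is a good test. Its efficient networks, the rings, are also its only strict equilibria, but it has many other equilibria, such as the star.

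Huttegger and Skyrms [9] studied reinforcement learning in this game. For three agents and visiting cost $c$, they showed that Arthur's model with parameter $C<2(1-c)$ can converge to the star, and that a discounted model can do so too. For the basic model of Erev and Roth their simulations suggested that failure is possible, but they left the question open. The general results of Hopkins and Posch [7] exclude limits that are not Nash equilibria or are linearly unstable, and the star is of neither kind.

Later studies of such networks use other learning rules or rely on simulation (see [3, 6, 10]). There are rigorous results on reinforcement in signaling games and related network models [8, 11], where the two parties to an interaction receive a common reward. To our knowledge, the question of [9] has remained open.

Sections 2 and 3 describe the game and the learning rules. Section 4 shows that both rules end up inefficient with positive probability, whatever the number of agents, the cost, the initial propensities and the value of $C$. Section 5 contains the main result, a classification of the limits for three agents. Erev-Roth learners can fail, but almost surely they do not converge to the star. Section 6 replaces the condition $C<2(1-c)$ by $C<2-c$, which is necessary and sufficient. Section 7 says what remains open.

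## 2 The Bala-Goyal Game

There are $n\ge3$ agents, and $0<c<1$. A strategy $s_i$ of agent $i$ is the set of other agents she visits, so a profile $s$ is a directed network. Her payoff $u_i(s)$ is the number of other agents she reaches by directed paths, minus $c|s_i|$. The empty strategy pays $0$. Every other strategy pays between $1-c$ and $n-1-c$.

A network is *connected* if everybody reaches everybody. A *Nash network* is a pure Nash equilibrium. We use two simple facts.

(A) A best reply to pure strategies reaches everybody, since adding a visit to a missed agent gains at least $1-c$.

(B) Whether $j$ reaches $i$ does not depend on $s_i$.

A *ring* is a directed cycle through all agents. It is a strict Nash network with $n$ visits. In a *star* one agent visits all the others, and they visit only her. This is a Nash network with $2(n-1)$ visits.

For a mixed profile $p$, let $u_i(p)$ be the expected payoff of $i$, and $u_i(\alpha,p)$ her expected payoff from strategy $\alpha$. When $n=3$, write $x_{ij}$ for the probability that $i$ visits $j$ only. If nobody uses the empty strategy, then

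$$u_i(\{j\},p)=(2-c)-x_{ji},\qquad u_i(\{j,k\},p)=(2-c)-c. \tag{1}$$

Call $i,j$ a *mutual pair* if $x_{ij}x_{ji}>0$. Let $\Sigma_{ijk}(a)$ be the profile in which $i$ visits both others, $k$ visits $i$, and $j$ visits $k$ with probability $a$ and $i$ otherwise. For $a=0$ this is a star, and for $0<a<1$ we call it a *mixed star*. All information is transferred, but $i$ earns $c$ less than in a ring.

**Lemma 1** *For $n=3$, the Nash equilibria without a mutual pair are the two rings and the profiles $\Sigma_{ijk}(a)$ with $0\le a\le1-c$.*

*Proof.* These profiles are equilibria by (1). Conversely, consider an equilibrium without a mutual pair. The empty strategy is not used. If nobody ever visits both others, each agent uses at least one side of the triangle and no side is used by two agents. This gives a ring.

If agent 1, say, sometimes visits both, then $x_{21},x_{31}\ge c$ by (1). Hence $x_{12}=x_{13}=0$, and agent 1 always visits both. By (1) the other two never do. Finally, $x_{23}x_{32}=0$. ■

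## 3 Reinforcement Learning

In round $t=1,2,\dots$ agent $i$ has a positive propensity $q^i_t(\alpha)$ for each strategy $\alpha$. The propensities sum to $Q^i_t$, and she plays $\alpha$ with probability $p^i_t(\alpha)=q^i_t(\alpha)/Q^i_t$. Given the past $\mathcal F_t$, the agents choose independently. Call the resulting network $s_t$.

In the *Erev-Roth model* [16] the payoff is added to the propensity of the strategy played. In the *Arthur model* [1] we start from $Q^i_1=C>0$, add the payoff, and then multiply all of $i$'s propensities by $C(t+1)/(Ct+u_i(s_t))$, so that $Q^i_t=Ct$. Initial propensities are otherwise arbitrary.

Let $e(\alpha)$ be the unit vector of $\alpha$. In both models

$$p^i_{t+1}-p^i_t=\frac{u_i(s_t)}{Q^i_t+u_i(s_t)}\big(e(s_{t,i})-p^i_t\big)=\frac{R^i(p_t)+\xi^i_{t+1}}{Q^i_t}+O\big((Q^i_t)^{-2}\big). \tag{2}$$

Here the $\xi^i_{t+1}$ are bounded martingale differences, and

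$$R^i_\alpha(p)=p^i(\alpha)\big(u_i(\alpha,p)-u_i(p)\big)$$

is the replicator field.

By (2), $p^i_t(\emptyset)$ never increases. So nonempty strategies are almost surely played in a positive fraction of rounds, each time earning at least $1-c$. It follows that for some $\eta\in(0,1/3]$, almost surely,

$$Q^i_t\asymp t,\qquad p^i_t(\emptyset)=O(t^{-\eta}),\qquad \sum_{r\ge t}\frac{\xi^i_{r+1}}{Q^i_r}=O(t^{-1/3}). \tag{3}$$

For the last estimate, note that $\sum r^{1/3}\xi^i_{r+1}/Q^i_r$ converges because its conditional variances are summable, and sum by parts. The same holds for any bounded martingale differences, and with $r$ in place of $Q^i_r$. Constants in almost sure estimates may depend on the path.

Call the learning rule *cumulative* if it is the Erev-Roth model, or the Arthur model with $C\ge n-1-c$. In the latter case the renormalizing factor is at least 1. Thus under a cumulative rule no propensity decreases, and the propensity of the chosen strategy grows by at least its payoff. (For the Erev-Roth model, the last assertion of the next lemma goes back to [4, 7].)

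**Lemma 2** *Under a cumulative rule, almost surely on the event that $p_t$ converges, its limit $p$ has the following properties. First, $Q^i_t/t\to v_i$, where $v_i=u_i(p)$ in the Erev-Roth model and $v_i=C$ in the Arthur model. Second, for $\alpha\ne\emptyset$,*

$$p^i_t(\alpha)=t^{\lambda^i_\alpha+o(1)},\qquad \lambda^i_\alpha=\frac{u_i(\alpha,p)-u_i(p)}{v_i}.$$

*In particular, $p$ is a Nash equilibrium.*

*Proof.* The first claim is the strong law for martingales. Since $p^i_t(\alpha)\ge q^i_1(\alpha)/Q^i_t$ is not summable, $\alpha$ is played infinitely often, and $q^i_t(\alpha)\to\infty$. Put $Y_t=u_i(s_t)\mathbf 1\{s_{t,i}=\alpha\}/q^i_t(\alpha)$. Then $Y_t\to0$ and

$$\frac{p^i_{t+1}(\alpha)}{p^i_t(\alpha)}=\frac{1+Y_t}{1+u_i(s_t)/Q^i_t}.$$

The conditional mean of $Y_t$ is $u_i(\alpha,p_t)/Q^i_t$, and its conditional variance is $O(1/t)$. By the strong law, $\sum_{r<t}Y_r\sim(u_i(\alpha,p)/v_i)\log t$. Likewise $\sum_{r<t}u_i(s_r)/Q^i_r\sim(u_i(p)/v_i)\log t$. Taking logarithms gives the formula. Since probabilities are bounded, $\lambda^i_\alpha\le0$. ■

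## 4 Inefficient Networks

We first need a criterion for settling near an equilibrium that is not an attractor. Given a profile $p^*$, call a strategy *unused* if it has probability zero in $p^*$. Let $Z(p)$ be the sum of the probabilities of all unused strategies of all agents. (The plan of reaching a neighborhood late and then bounding the remaining noise is standard; see [5].)

**Lemma 3** *Suppose that nobody uses the empty strategy in $p^*$, and let $F\ge0$ be continuous. Suppose that for every $M>1$ there is a $K$ such that, for all $p$ in some neighborhood of $p^*$ and all $w\in[1/M,M]^n$,*

$$|R(p)|\le KF(p),\qquad \sum_i w_i\sum_{\alpha\text{ unused}}R^i_\alpha(p)\le-F(p)/K. \tag{4}$$

*Then in either model, for every $\varepsilon>0$, $p_t$ converges with positive probability to a zero of $F$ within $\varepsilon$ of $p^*$.*

*Proof.* Fix $M$ such that $t/M\le Q^i_t\le Mt$ whenever $i$ has played $\emptyset$ in at most half of the rounds before $t$. We may assume that (4) holds within $\varepsilon$ of $p^*$.

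Consider a course of play in which each agent always picks a strategy $\alpha$ used in $p^*$ with $p^i_t(\alpha)\le p^{*i}(\alpha)$. The step sizes $\gamma_t$ in (2) are then of order $1/t$. A probability above its target is multiplied by $1-\gamma_t$, and no probability grows by more than $\gamma_t$. So no probability has limit superior above its target, and $p_t\to p^*$. Hence, for any $\delta\in(0,1/4)$ and all large $T$, there is a history of positive probability, without empty choices, after which $|p_T-p^*|\le\delta$. Condition on it.

Let $\tau$ be the first $t\ge T$ at which $|p_t-p^*|>\varepsilon$ or some agent has played $\emptyset$ in more than half of the earlier rounds. Since $p^i_t(\emptyset)\le1/4$ for $t\ge T$, the probability that the latter ever happens tends to zero as $T\to\infty$.

Sum (2) over the unused strategies and apply (4) with $w_i=t/Q^i_t$. Since $Z\ge0$, we obtain

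$$\mathbb E\sum_{T\le t<\tau}F(p_t)/t=O(\delta+1/T).$$

The first inequality in (4) and Doob's inequality now give

$$\mathbb E\sup_{t\ge T}|p_{t\wedge\tau}-p_T|=O(\delta+T^{-1/2}).$$

The constants do not depend on $\delta$ or $T$. So for small $\delta$ and large $T$ we have $\tau=\infty$ with probability at least $1/2$. On that event the drift in (2) is absolutely summable and the martingale converges. Thus $p_t$ converges, and $F$ vanishes at the limit because $\sum F(p_t)/t<\infty$. ■

In a Nash network, agents may have deviations that cost nothing when made alone. The key to the next theorem is that the smallest combinations of such deviations that do any harm hurt every one of the deviators.

**Theorem 1** *Let $n\ge3$, let $g$ be a Nash network, and let $\varepsilon>0$. In the Erev-Roth model, and in the Arthur model with any $C>0$, with positive probability $p_t$ converges to a profile within $\varepsilon$ of $g$ whose support consists of networks with the same payoff vector as $g$. Under a cumulative rule, only Nash networks have this property for all $\varepsilon$.*

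*Proof.* The last assertion follows from Lemma 2, since the set of Nash equilibria is closed.

Call $i$ a deviator in $s$ if $s_i\ne g_i$. A network is *below* $s$ if it arises by returning some deviators, possibly none, to their strategies in $g$. Call $s$ *good* if every network below it has the payoff vector of $g$, and *bad* otherwise. Put

$$d_i(s)=u_i(g_i,s_{-i})-u_i(s).$$

This is zero if $s$ is good or $i$ is not a deviator.

We claim that $d_i(s)>0$ for every deviator $i$ in a minimal bad network $s$. Suppose first that $i$ is the only deviator. If $s_i$ were a best reply to $g_{-i}$, then by (A) she would reach everybody, and so $|s_i|=|g_i|$. By (B) everybody would reach her. Thus $s$ would be connected and good, a contradiction.

Suppose next that there are several deviators. By minimality each of their strategies is a best reply to $g$. So in every network below $s$ each agent makes as many visits as in $g$, and such a network has the payoffs of $g$ exactly if it is connected. Hence $(g_i,s_{-i})$ is connected and $s$ is not. By (B) everybody reaches $i$ in $s$. Therefore $i$ misses somebody, and $d_i(s)\ge1$. This proves the claim.

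Take $p^*=g$. Let $F(p)$ be the probability of a bad network, and $F_0(p)$ that of a minimal bad one. Any other bad network lies strictly above a minimal one and, for $p$ near $g$, is at most $O(Z)$ times as likely. So $F-F_0=O(ZF_0)$. For $w\in[1/M,M]^n$ the claim gives a $\kappa>0$ such that, near $g$,

$$\sum_iw_i\sum_{\alpha\ne g_i}R^i_\alpha(p)=-\sum_iw_i\,p^i(g_i)\,\mathbb E_p[d_i]\le-\kappa F_0+O(ZF_0).$$

Moreover,

$$R^i(p)=\mathbb E_p\big[(u_i(s)-u_i(g))(e(s_i)-p^i)\big]=O(F).$$

So (4) holds and Lemma 3 applies. At a zero of $F$ only good networks are played. ■

On the event in Theorem 1, each agent's average payoff converges to her payoff in $g$. Taking a star for $g$ answers the question of [9] for every $n$: with positive probability the agents pay in the long run for $2(n-1)$ visits per round, where $n$ would do. If $g$ is a ring, it is the only good network, so the limit is $g$ itself.

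## 5 Three Agents

Theorem 1 does not say whether learning always converges, what other limits there are, or whether the star itself is one. For three agents we can answer all of these questions.

By (1), the game without the empty strategy has a potential. This yields convergence. (The use of the Łojasiewicz inequality for stochastic algorithms follows Tadić [18]. We combine it with the classical square root coordinates for the replicator dynamics.)

**Lemma 4** *For $n=3$, $p_t$ converges almost surely in either model.*

*Proof.* Let $m_i$ be the probability that $i$ visits both others, and put

$$\Phi(p)=\sum_{i<j}x_{ij}x_{ji}+c\sum_i m_i,\qquad \ell^i_\alpha=\frac{\partial\Phi}{\partial p^i(\alpha)}.$$

Let $\bar\ell^i$ and $V_i$ be the mean and variance of $\ell^i$ under $p^i$, and let $V=\sum_i V_i$. By (1) and (3),

$$R^i_\alpha(p_t)=-p^i_t(\alpha)(\ell^i_\alpha-\bar\ell^i)+O(t^{-\eta}).$$

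So the increment of $\Phi(p_t)$ is $-\sum_iV_i(p_t)/Q^i_t$, plus terms whose tail sums are $O(t^{-\eta})$. Hence $\Phi(p_t)$ has a limit $\Phi_\infty$. With $Y_t=V(p_t)+t^{-\eta}$ we get

$$S_t:=\sum_{r\ge t}Y_r/r=O\big(|\Phi(p_t)-\Phi_\infty|+t^{-\eta}\big).$$

The substitution $p^i(\alpha)=(\omega^i_\alpha)^2$ turns $\Phi$ into an analytic function on a product of unit spheres, whose gradient has squared norm $4V$. The Łojasiewicz gradient inequality [12] and compactness therefore give $\beta\in(1,2)$ and $K$ such that $|\Phi-\Phi_\infty|^\beta\le KV$ wherever $\Phi$ is close to $\Phi_\infty$. Thus $S_t^\beta=O(Y_t)$, and

$$\frac{\sqrt{Y_t}}t=\frac{S_t-S_{t+1}}{\sqrt{Y_t}}=O\Big(\int_{S_{t+1}}^{S_t}x^{-\beta/2}\,dx\Big).$$

This is summable. Since $|R(p_t)|=O(\sqrt{Y_t})$, convergence follows from (2) and (3). ■

To exclude limits we keep track of the step sizes, as in [7]. Put $v_{t,i}=Q^i_t/t$ and $X_t=(p_t,v_t)$. Locally uniformly in $X_t$,

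$$X_{t+1}-X_t=\frac1t\big(f(X_t)+\zeta_{t+1}\big)+O(t^{-2}), \tag{5}$$

where the $\zeta_{t+1}$ are bounded martingale differences and $f$ is the field

$$\dot p^i=R^i(p)/v_i,\qquad \dot v_i=u_i(p)-v_i .$$

In the Arthur model the second equation is $\dot v_i=C-v_i$. We regard $f$ as an analytic field for positive $v$ and for $p$ in the affine hull of the mixed profiles.

The noise in (5) degenerates at the star, so we need a nonconvergence lemma that allows its variance to vanish. Call an eventually positive sequence $\rho_t$ *slow* if, for some $K$ and all sufficiently large $T\le t$,

$$K^{-1}(t/T)^{-1/2}\le\rho_t/\rho_T\le K(t/T)^{1/2}.$$

Sums of slow sequences are slow, and so is any sequence of the same order as a slow one. (The two-stage argument below is that of Pemantle [13]. Raimond and Tarrès [15] prove closely related results in which the noise has a deterministic scale.)

**Lemma 5** *Let $U$ be a closed ball in the domain of $f$. Let $H$ be a $C^2$ map from a neighborhood of $U$ to a Euclidean space, with $\langle H,DH\,f\rangle\ge0$ on $U$. Put*

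$$\sigma_t^2=\mathbb E\big[\,|DH(X_t)\zeta_{t+1}|^2\mid\mathcal F_t\big].$$

*Then the event that $X_t\in U$ for all large $t$, $H(X_t)\to0$, and $\sigma_t^2$ is slow has probability zero.*

*Proof.* Write $H_t=H(X_t)$. The event is covered by the events $E_K$, $K\in\mathbb N$, on which $H_t\to0$ and, for all $t\ge T\ge K$,

$$X_t\in U,\qquad \sigma_T^2\ge T^{-1/2}/K,\qquad K^{-1}(t/T)^{-1/2}\le\sigma_t^2/\sigma_T^2\le K(t/T)^{1/2}. \tag{6}$$

Fix $K$ and a large $T$, and condition on $\mathcal F_T$. Let $\tau$ be the first $t\ge T$ at which (6) fails. If $\tau$ is finite, $E_K$ fails, so we may assume $\tau>T$. Put $L=\sigma_T/\sqrt T$. Then $1/T=o(L)$ uniformly. Before $\tau$,

$$H_{t+1}-H_t=t^{-1}DH(X_t)\big(f(X_t)+\zeta_{t+1}\big)+O(t^{-2}).$$

Let $\delta=1/(8\sqrt K)$, let $\theta$ be the first $t\ge T$ with $|H_t|\ge\delta L$, and let $\nu=\min(\theta,\tau,2T)$. For $T\le t<\nu$,

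$$\mathbb E\big[|H_{t+1}|^2-|H_t|^2\mid\mathcal F_t\big]\ge\frac{\sigma_t^2}{t^2}-O\Big(\frac L{T^2}+\frac1{T^3}\Big)\ge\frac{L^2}{8KT}.$$

Unless $\theta=T$, we have $|H_\nu|\le2\delta L$. In either case $\mathbb P(\nu=2T)\le32K\delta^2=1/2$, by optional stopping. So with probability at least $1/2$, either $\tau$ is finite or $\theta<\tau$.

If $\theta<\tau$, convexity of the norm gives

$$|H_t|\ge\delta L+N_t-O(1/T)\qquad(\theta\le t\le\tau),$$

where $N_t=\sum_{\theta\le r<t\wedge\tau}r^{-1}\langle H_r/|H_r|,DH(X_r)\zeta_{r+1}\rangle$ and $0/0=0$. By (6) this martingale has variance at most $3KL^2$. The one-sided Kolmogorov inequality gives

$$\mathbb P\big(\inf_t N_t\le-\delta L/2\mid\mathcal F_\theta\big)\le\frac{3K}{3K+\delta^2/4}<1.$$

Outside this event $|H_t|\ge\delta L/4$ until $\tau$, and $E_K$ fails.

Thus $\mathbb P(E_K\mid\mathcal F_T)$ is bounded away from 1 for all large $T$. By Lévy's zero-one law, $\mathbb P(E_K)=0$. ■

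We also use two standard facts about a rest point $x^*$ of an analytic field with Jacobian $J$ (see [17, Chapter 5]). Both hold near $x^*$ for any finite order $k$ of differentiability.

*Center-stable manifold.* Split $x-x^*=x^{cs}+x^u$ according to the eigenvalues of $J$ with nonpositive and positive real parts. There is a locally invariant $C^k$ graph $x^u=\psi(x^{cs})$ with $\psi(0)=0$ and $D\psi(0)=0$.

*Reduction theorem.* If no eigenvalue has positive real part, there is a locally invariant $C^k$ manifold $W$ that is tangent to the center subspace and contains all nearby rest points. Projection along the strong stable fibers is a $C^k$ retraction $\pi$ onto $W$ with $D\pi\,f=f\circ\pi$. Its derivative at $x^*$ is the spectral projection onto the center subspace.

**Theorem 2** *Consider three agents who follow the Erev-Roth model, or the Arthur model with $C\ge2-c$.*

*(i) Almost surely $p_t$ converges to a ring or to a mixed star $\Sigma_{ijk}(a)$ with $0<a<1-c$.*

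*(ii) Each ring is the limit with positive probability. For each ordering $i,j,k$ and each nonempty open interval $I\subset(0,1-c)$, the limit lies in $\{\Sigma_{ijk}(a):a\in I\}$ with positive probability.*

*(iii) No single profile other than a ring is the limit with positive probability. In particular, convergence to a star has probability zero.*

*Proof.* By Lemmas 2 and 4, $X_t$ converges almost surely to a rest point of $f$ whose first component is a Nash equilibrium. Fix any such rest point $x^*=(p^*,v^*)$, with Jacobian $J$. Since $R(p^*)=0$, every direction that changes only $v$ is an eigenvector of $J$ with eigenvalue $-1$.

Let $\mathcal T$ be the space of directions that change only the probabilities of strategies used in $p^*$. At $x^*$, the possible $p$-components of $\zeta$ are the vectors $\big(u_i(s)(e(s_i)-p^{*i})/v_i^*\big)_i$, for $s$ in the support of $p^*$. They span $\mathcal T$. Indeed, a linear functional on $\mathcal T$ that annihilates them yields an identity $\sum_iu_i(s)\phi_i(s_i)=0$, where each $\phi_i$ has mean zero under $p^{*i}$. Choose each $s_i$ in the support to maximize $\phi_i$. The payoffs are positive, so all the maxima are zero, and the functional vanishes. Consequently:

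(C) If a linear map $A$ vanishes on the $v$-directions but not on $\mathcal T$, then $\mathbb E|A\zeta|^2>0$ at $x^*$.

*Step 1: the limit has no mutual pair.* Suppose $i,j$ is a mutual pair in $p^*$. By (1), $x_{ij},x_{ji}\le c<1$, so both agents randomize. Give $\mathcal T$ the inner product

$$(w,w')=\sum_{l}\sum_{\alpha\text{ used}}v_l^*\,w^l_\alpha w'^l_\alpha/p^{*l}(\alpha).$$

The $p$-block $J_0$ of $J$ preserves $\mathcal T$ and satisfies $(w,J_0w')=-D^2\Phi(w,w')$, so it is self-adjoint there. Choose $w\in\mathcal T$ with $x_{ij}$-component $1$, with $x_{ji}$-component $-1$, and with no change for the third agent. Then $D^2\Phi(w,w)=-2$. Hence $J_0$ has an eigenvector in $\mathcal T$ with positive eigenvalue. Adding a suitable $v$-direction makes it an eigenvector of $J$. So the projection onto the unstable subspace satisfies the hypothesis of (C).

Put $H=x^u-\psi(x^{cs})$. Then $DH(x^*)$ is that projection. By invariance $DH\,f$ vanishes where $H$ does, so $DH\,f=(J^u+o(1))H$ near $x^*$, where $J^u$ is the unstable part of $J$. For a suitable inner product and a small ball $U$ about $x^*$, it follows that $\langle H,DH\,f\rangle\ge\kappa|H|^2$ on $U$, with $\kappa>0$. In particular, $H$ vanishes at every rest point in $U$.

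By (C) and continuity we may also assume that $\sigma_t^2$ is bounded away from $0$ and $\infty$ while $X_t\in U$. Lemma 5 shows that almost surely the limit is not in the interior of $U$. Countably many such interiors cover all the equilibria with a mutual pair.

*Step 2: proof of (ii).* Rings were treated after Theorem 1. Let $p^*=\Sigma_{ijk}(a^*)$ with $0<a^*<1-c$. By (1), every unused strategy is strictly worse than its owner's equilibrium payoff. So near $p^*$ we have $R^l_\alpha(p)\le-\kappa p^l(\alpha)$ for all unused $\alpha$ and some $\kappa>0$. Also $R$ vanishes on $\{Z=0\}$, which consists of the profiles $\Sigma_{ijk}(a)$, and so $R=O(Z)$. Now apply Lemma 3 with $F=Z$.

*Step 3: single points.* By Step 1 and Lemma 1, both (i) and (iii) follow once we show that, for fixed $a^*\in[0,1-c]$, convergence to $p^*=\Sigma_{123}(a^*)$ has probability zero. We construct a conserved quantity $H$ of $f$ to which Lemma 5 applies.

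As coordinates take $v$ and all probabilities except those of the three strategies forming the star. Write $a=x_{23}$, $b=x_{32}$ and $y=x_{12}$. Payoffs are constant along the line $\Sigma_{123}(a)$, and $(\Sigma_{123}(a),v^*)$ is a rest point for every real $a$.

The row of $J$ belonging to an unused strategy has only the diagonal entry $\lambda^i_\alpha$, given by the formula in Lemma 2. The remaining eigenvalues are $-1$ and, if $a^*>0$, a zero belonging to the line of rest points. By (1), all eigenvalues are negative except for zeros belonging to the following *critical* coordinates:

- $a$, if $0<a^*<1-c$;
- $a$ and $b$, if $a^*=0$;
- $a$ and $y$, if $a^*=1-c$.

Apply the reduction theorem with $k=4$. The noncritical probability coordinates are left eigenvectors with negative eigenvalues. So they vanish on the center subspace and are of second order on $W$, and the critical coordinates parametrize $W$. If $h$ is a $C^2$ conserved quantity on $W$ with $h(x^*)=0$, then $H=h\circ\pi$ satisfies $DH\,f=0$. It remains to choose $h$ so that $\sigma_t^2$ is almost surely slow on the event $X_t\to x^*$. We work on this event from now on.

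Any critical coordinate $\rho_t$ that tends to zero is slow. Indeed, $\rho_t=t^{o(1)}$ by Lemma 2. Add to $\rho_t$ the tail sum of the noise and remainder terms in (2), which is $O(t^{-1/3})$. The resulting sequence satisfies $\tilde\rho_t\sim\rho_t$ and $\tilde\rho_{t+1}=\tilde\rho_t(1+o(1/t))$, which implies slowness. By Lemma 2 and (3), the noncritical probability coordinates are bounded by a negative power of $t$, and so are $o(\rho_t)$.

*Case $0<a^*<1-c$.* Here $W$ is the line of rest points. Take $h=a-a^*$. By (C), $\sigma_t^2$ has a positive limit.

*Case $a^*=0$.* Both axes of $W$ consist of rest points. So on $W$ we have $(\dot a,\dot b)=ab\,G(a,b)$ with $G$ of class $C^2$. By (1), up to terms of third order,

$$\dot a=-ab/v_2^*,\qquad \dot b=-ab/v_3^*.$$

Since $v_2^*=v_3^*$, the vector $G(0,0)$ is a nonzero multiple of $(1,1)$. The flow box theorem gives a conserved quantity $h$ of $G$, vanishing at the origin, whose differential there is $da-db$. This is a left null vector of $J$, so $DH(x^*)=da-db$ as well.

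The star is played except with probability $O(a_t+b_t)$, so $\sigma_t^2=O(a_t+b_t)$. Conversely, for large $t$, with probability at least $a_t/2$ the only deviation is that 2 visits 3. In that case $DH(X_t)\zeta_{t+1}=(2-c)/v_2^*+o(1)$. The same argument applies to $b_t$. Thus $\sigma_t^2\asymp a_t+b_t$, which is slow.

*Case $a^*=1-c$.* Put $z=a-a^*$. The axis $y=0$ of $W$ consists of rest points, so $(\dot z,\dot y)=y\,G(z,y)$ on $W$. By (1),

$$G(z,y)=\Big(\frac{c(1-c)}{v_2^*}+O(|z|+|y|),\ \ \frac z{v_1^*}+O(z^2+y^2)\Big).$$

The flow box theorem gives a conserved quantity $h$ of $G$ with $h(0,y)=y$. From $h_zG_1+h_yG_2=0$ we get $h(z,0)=-(\kappa+o(1))z^2$ with $\kappa>0$. As in the previous case, $DH(x^*)=dy$.

Since $DH\,f=0$ and $H(X_t)\to0$, (5) and the tail estimate in (3) give $H(X_t)=O(t^{-1/3})=o(y_t)$. Next, $u_i(p_t)=u_i(p^*)+O(y_t)$. So in the Erev-Roth model

$$|v_t-v^*|=O\Big(t^{-1/3}+\frac1t\sum_{r<t}y_r\Big)=O(y_t),$$

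by the strong law for martingales and the slowness of $y_t$. In the Arthur model $v_t=v^*$.

Hence $X_t$ is within $O(y_t)$ of the rest point with critical coordinates $(z_t,0)$. It follows that $h(z_t,0)=O(y_t)$, and so $z_t^2=O(y_t)$. Therefore $DH(X_t)=dy+O(\sqrt{y_t})$. The $y$-component of $\zeta_{t+1}$ has conditional variance $O(y_t)$, so $\sigma_t^2=O(y_t)$.

Conversely, with probability $y_t$ agent 1 visits 2 only, and then $DH(X_t)\zeta_{t+1}\ge(1-c)/v_1^*-o(1)$. Thus $\sigma_t^2\asymp y_t$, which is slow.

In all three cases Lemma 5 gives $\mathbb P(X_t\to x^*)=0$. ■

So three Erev-Roth learners almost surely learn to transfer all the information: the fraction of rounds with a connected network tends to one. When they fail to be efficient, they lose exactly the cost of one visit per round, and one of them keeps randomizing forever.

## 6 The Arthur Model

For small $C$ an Arthur learner can give up a strategy for good, and this makes the pure star possible. (The infinite product argument is due to Posch [14]. It is applied in [9] to the center of the star. We apply it to the other agents, whose payoffs are higher.)

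**Theorem 3** *Three Arthur learners converge to a given star with positive probability if and only if $C<2-c$. For $n$ agents, $C<n-1-c$ is sufficient.*

*Proof.* Necessity is part of Theorem 2. For sufficiency, let agent 1 be the center. Let $\tilde{\mathbb P}$ be the law of the process in which all other agents are forced to play $\{1\}$ in every round, while their propensities are updated as usual.

Under $\tilde{\mathbb P}$ agent 1 earns $(1-c)|s_1|$. Let $\mu_t$ be the probability that she visits everybody. Since $u/(Ct+u)$ increases with $u$, the first equality in (2) gives

$$\tilde{\mathbb E}[\mu_{t+1}-\mu_t\mid\mathcal F_t]\ge\kappa\mu_t(1-\mu_t)/t$$

for some $\kappa>0$. So $\mu_t$ is a bounded submartingale with limit $0$ or $1$, and the event $E=\{\mu_t\to1\}$ has $\tilde{\mathbb P}(E)\ge\mu_1>0$.

Almost surely on $E$, each agent $j\ne1$ earns $n-1-c$ in a fraction of rounds tending to one. Hence

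$$1-p^j_t(\{1\})=\big(1-p^j_1(\{1\})\big)\prod_{r<t}\Big(1+\frac{u_j(s_r)}{Cr}\Big)^{-1}=t^{-(n-1-c)/C+o(1)}.$$

This is summable. In the original process, the probability that $E$ occurs and all $j\ne1$ always play $\{1\}$ is therefore

$$\tilde{\mathbb E}\Big[\mathbf 1_E\prod_{t\ge1}\prod_{j\ne1}p^j_t(\{1\})\Big]>0 .$$

On this event $p_t$ converges to the star. ■

## 7 Larger Groups: An Outlook

Theorem 1 shows that running the process longer does not remove the risk of inefficiency, in a group of any size. For $n\ge4$ it is not a full classification. We have not shown that learning converges almost surely, since Lemma 4 relies on the potential of the three-agent game. Nor have we decided whether a Nash network other than a ring can be an exact limit of Erev-Roth learning. It would also be interesting to know whether the probability of reaching a ring tends to zero as the group grows.
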